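\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{geometry}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{R}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathsf{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\cN{\mathcal{N}}
\def\cW{\mathcal{W}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\sd{\mathsf{d}}
\def\eps{\varepsilon}
\numberwithin{equation}{section}

\title[Smooth fit and reflection in degenerate singular control]{Second-Order Smooth Fit and Optimality of Reflection in Convex Singular Control of Degenerate Diffusions}
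\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study discounted singular control of a diffusion in $\R^n$ whose noise may be arbitrarily degenerate. The coefficients are affine, and the $C^{1,1}$ running cost is strongly convex, along a subspace containing all directions affected by the control. The discount rate is large, and the cost of action is any coercive sublinear function. We prove that the gradient of the value function is strictly differentiable along the range of the diffusion coefficient at every point from which it is not optimal to jump, and that the optimal control never jumps after time zero. Thus second-order smooth fit holds along the noise at every point that the optimal state visits, and the optimal policy is the unique solution of a Skorokhod reflection problem. Suppose in addition that the diffusion coefficient is bounded, and that the control acts either along a line or, with Euclidean cost, along a subspace of the noise directions. Then the regularity holds on the whole space, and the value function solves the Hamilton--Jacobi--Bellman equation in the classical sense.
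\end{abstract}

\maketitle

\section{Introduction}

Let $\beta\colon\R^n\to\R^n$, $\sigma\colon\R^n\to\R^{n\times m}$, $f\colon\R^n\to\R$, $\rho>0$, and let $\ell\colon\R^n\to[0,\infty]$ be sublinear. Given a process $\nu$ of locally bounded variation, with variation $|\nu|$ and direction $\gamma=\d\nu/\d|\nu|$, consider
\begin{equation}\label{eq:state}
X_t=x+\int_0^t\beta(X_r)\,\d r+\int_0^t\sigma(X_r)\,\d W_r+\nu_t,
\qquad \Lambda^\nu_t\coloneqq\int_{[0,t]}\ell(\gamma_r)\,\d|\nu|_r,
\end{equation}
and the singular control problem
\begin{equation}\label{eq:V}
V(x)\coloneqq\inf_\nu\mathcal J(x;\nu),\qquad
\mathcal J(x;\nu)\coloneqq\E\bigg[\int_0^\infty e^{-\rho t}f(X_t)\,\d t+\int_{[0,\infty)}e^{-\rho t}\,\d\Lambda^\nu_t\bigg].
\end{equation}
Its Hamilton--Jacobi--Bellman (HJB) equation is
\begin{equation}\label{eq:HJB}
\min\Big\{\tfrac12\Tr(\sigma^*D^2v\,\sigma)+\langle\beta,Dv\rangle-\rho v+f,\ \inf_{|h|=1}\big(\ell(h)+\langle Dv,h\rangle\big)\Big\}=0 .
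\end{equation}
We assume that $\beta,\sigma$ are affine and $f$ is strongly convex along the directions that the control can affect, that the data have Lipschitz first derivatives, that $\ell$ is coercive, and that $\rho$ is large (Assumption \ref{ass}). \emph{No ellipticity, hypoellipticity or rank condition is imposed on $\sigma$.} In Theorem \ref{thm:main} we show that $D^2V\sigma$ exists and is continuous at every point from which it is not optimal to jump. In Theorem \ref{thm:nojump} we show that the optimal control has no jumps after time zero.

The starting point is the work of Federico, Ferrari and Rosestolato \cite{FFR}, who proved that semiconvex viscosity supersolutions of degenerate HJB equations are differentiable along the range of $\sigma$. This gives a directional smooth-fit principle for optimal stopping and impulse control. As they observe in \cite[Rem.\ 4.8]{FFR}, it does not help in convex singular control. There the value function is already $C^{1,1}_{\rm loc}$, and a description of the optimal policy requires a smooth fit of \emph{second} order. We establish this second-order counterpart of their theorem and derive the description of the optimal policy.

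Since the solvable examples of \cite{BSW}, two properties have been expected of convex singular control problems. The second derivatives of $V$ should match across the boundary of the waiting region, and the optimal policy should consist of an initial jump followed by continuous reflection at that boundary. Soner and Shreve \cite{SS} proved both for planar Brownian motion with Euclidean cost. In higher dimension, existence and uniqueness of the optimal control go back to \cite{MT}. For Brownian motion, Kruk \cite{Kruk} showed that it solves a modified Skorokhod problem, which allows jumps along segments of the free boundary. Dianetti and Ferrari \cite{DF} obtained such a characterization for classes of diffusions controlled along one coordinate. For uniformly elliptic problems with finitely many gradient constraints, regularity away from corners was studied in \cite{WCM}. Chen and Qian \cite{CQ} have recently proved $C^{2,\alpha}$ regularity, corners included, for a class of concave problems with a nondegenerate diffusion matrix.

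Degenerate noise is common in applications: installed capacity and the position of a spacecraft carry no noise of their own. The results on second-order smooth fit that we know in this case concern a single control direction. They rely on the fact that the derivative of $V$ in that direction is the value of a stopping problem or game; see \cite{FP}, \cite{FFRR} for Hilbert spaces, and \cite{DP} for the regularity of stopping values. This link is in general lost when there are several control directions, or when the drift couples the controlled variable to the others. Without convexity, smooth fit can fail \cite{DFM}. To our knowledge, the results below are the first to cover arbitrary degenerate noise together with an arbitrary cone of control directions.

For the optimal policy, Theorems \ref{thm:main} and \ref{thm:nojump} provide exactly what It\^o's formula needs. We deduce that the optimal state is the unique strong solution of a Skorokhod problem with continuous reflection (Theorem \ref{thm:skorokhod}). No regularity of the free boundary is needed.

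For the HJB equation, one also wants regularity at points that the optimal state never visits. In Theorem \ref{thm:global} we prove that $D^2V\sigma$ is continuous on all of $\R^n$, provided that $\sigma$ is bounded and that the control acts either along a line or, with Euclidean cost, along a subspace of $\range(\sigma)$. The latter inclusion is the singular analogue of the structure condition in \cite[Sec.\ 3.2]{FFR}. Outside these two cases we do not decide whether smooth fit holds at the unvisited points of the free boundary.

The proofs are probabilistic. Second differences of $V$ are, up to small errors, submartingales along optimal trajectories. This bounds the Hessian from above in terms of the martingale part of $DV(X_t)$, which is the adjoint process of the maximum principle \cite{CH}. The HJB inequality bounds its trace from below, and the two bounds meet. Playing a one-sided Hessian bound against the equation is an idea from the Evans--Krylov theorem \cite{Evans}. Jumps are excluded by a different argument. Strong convexity makes the optimal trajectory depend on its starting point in a Lipschitz way, in an $L^2$ sense. This forces the expected time to a jump to be almost independent of the starting point, whereas it must decrease along the trajectory.

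Section \ref{sec:main} contains the setting and the regularity theorem. Section \ref{sec:policy} treats the optimal policy, and Section \ref{sec:global} the regularity on the whole space, with examples.

\subsection*{Notation} The open ball of radius $r$ and center $x$ is $B_r(x)$. The symbol $|\cdot|$ stands for the Euclidean and Frobenius norms. The transpose, range and columns of $\sigma$ are $\sigma^*$, $\range(\sigma)$ and $\sigma_i$. For a symmetric matrix $M$ we put $M[h]\coloneqq\langle Mh,h\rangle$. The norm of $L^q(\P)$ is $\|\cdot\|_q$, and for a process $\xi$ we put
\[
\|\xi\|^2\coloneqq\E\int_0^\infty e^{-\rho t}|\xi_t|^2\,\d t .
\]
Convergence \emph{in measure} refers to $\d t\otimes\P$ on bounded time intervals. The constant $C$ may change from line to line.

\section{Partial second-order regularity of the value function}\label{sec:main}

\subsection{Setting and main result}
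Let $W$ be the canonical $m$-dimensional Brownian motion, with augmented filtration $(\cF_t)_{t\ge0}$. A \emph{control} is an adapted c\`adl\`ag process $\nu$ of locally bounded variation, with $\nu_{0-}=0$. We write $X^{x,\nu}$ for the solution of \eqref{eq:state}. The infimum in \eqref{eq:V} is over \emph{admissible} controls, namely those with $\|X^{x,\nu}\|+\E\int e^{-\rho t}\d\Lambda^\nu_t<\infty$. The following conditions are in force throughout.

\begin{assumption}\label{ass}
There is a linear subspace $\cE\subseteq\R^n$ such that:
\begin{enumerate}[(i)]
\item $\beta$ and $\sigma$ are $C^2$ with bounded first and second derivatives, and there are linear maps $\mathsf B,\mathsf S_i\colon\cE\to\cE$ with
\[
\beta(x+h)=\beta(x)+\mathsf Bh,\qquad\sigma_i(x+h)=\sigma_i(x)+\mathsf S_ih,\qquad x\in\R^n,\ h\in\cE;
\]
\item $f$ is $C^1$, $Df$ is Lipschitz, and there is $\lambda>0$ with $\langle Df(x+h)-Df(x),h\rangle\ge\lambda|h|^2$ for $x\in\R^n$, $h\in\cE$;
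\item $\ell$ is lower semicontinuous, convex and positively homogeneous, $\ell(0)=0$, $\ell=+\infty$ outside $\cE$, and $\ell\ge c_0|\cdot|$ for some $c_0>0$;
\item $\rho>2\rho_o$, where $\rho_o\ge0$ is the constant in \eqref{eq:flow} below, which depends only on $\beta,\sigma$.
\end{enumerate}
\end{assumption}

The choice $\cE=\R^n$ gives all affine dynamics. A smaller $\cE$ allows for uncontrolled factors with nonlinear dynamics, in which $f$ need not be convex.

Let $Y^x\coloneqq X^{x,0}$, and let $J^x=D_xY^x$, so that $\d J=D\beta(Y)J\,\d t+\sum_iD\sigma_i(Y)J\,\d W^i$ and $J_0=I$. By standard estimates \cite[Ch.\ 2]{Krylov}, there is $\rho_o$ such that
\begin{equation}\label{eq:flow}
\|Y^x_t\|_2\le Ce^{\rho_ot}(1+|x|),\qquad
\|J^x_t-I\|_2+\frac{\|J^x_t-J^y_t\|_2}{|x-y|}\le C\sqrt t\,e^{\rho_ot}.
\end{equation}
For $t\le1$ these bounds hold in every $L^q$, $q<\infty$. By Assumption \ref{ass}(i), for admissible $\nu$,
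\begin{equation}\label{eq:split}
X^{x,\nu}=Y^x+\zeta^\nu,\qquad
\zeta^\nu_t=\int_0^t\mathsf B\zeta^\nu_r\,\d r+\sum_i\int_0^t\mathsf S_i\zeta^\nu_r\,\d W^i_r+\nu_t\in\cE .
\end{equation}
We also recall from \cite{GS} that
\begin{equation}\label{eq:partition}
\Lambda^\nu_t=\sup\Big\{\ell(\nu_{t_0})+\sum_{j=1}^k\ell(\nu_{t_j}-\nu_{t_{j-1}})\colon 0\le t_0<\dots<t_k\le t\Big\}.
\end{equation}
We first collect the usual consequences of convexity, in the quantitative form that we need.

\begin{proposition}\label{prop:basic}
\begin{enumerate}[(i)]
\item For each $x$ there is a unique optimal control $\nu^x$. Write $X^x$ and $\Lambda^x$ for its state and cost processes. For admissible $\nu$ and $y\in\R^n$,
\begin{equation}\label{eq:SC}
\tfrac\lambda2\|X^{x,\nu}-X^x\|^2\le\mathcal J(x;\nu)-V(x),\qquad
\sd(x,y)\coloneqq\|X^x-X^y\|\le C|x-y| .
\end{equation}
\item For each bounded stopping time $\tau$, the process $X^x_{\tau+\cdot}$ is the optimal state started at $X^x_\tau$ and driven by $W_{\tau+\cdot}-W_\tau$. In particular $X^x$ is strong Markov. The process
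\begin{equation}\label{eq:mart}
V(X^x_t)+\Lambda^x_t+\int_0^t(f-\rho V)(X^x_r)\,\d r
\end{equation}
is a martingale starting at $V(x)$.
\item $V$ is $C^1$ and convex along $\cE$, and
\begin{equation}\label{eq:DV}
DV(x)=\E\int_0^\infty e^{-\rho t}(J^x_t)^*Df(X^x_t)\,\d t .
\end{equation}
Moreover $|DV(x)|\le C(1+|x|)$ and $|DV(x)-DV(y)|\le C(1+|x|)|x-y|$.
\item Let $\cD$ be the set, of full measure, where $DV$ is differentiable, and put
\[
\kappa\coloneqq\rho V-f-\langle\beta,DV\rangle .
\]
Then
\begin{gather}
\tfrac12\Tr(\sigma^*D^2V\sigma)\ge\kappa\quad\text{on }\cD,\label{eq:sub}\\
\tfrac\lambda2\sd(x,x+h)^2\le V(x+h)+\ell(h)-V(x),\qquad x,h\in\R^n.\label{eq:jump}
\end{gather}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:split} and \eqref{eq:partition}, $\mathcal J(x;\nu)$ is a $\lambda$-strongly convex function of $\zeta^\nu$ in the norm $\|\cdot\|$, and it is bounded below. Along a minimizing sequence $\nu^k$, the processes $\zeta^{\nu^k}$ therefore converge. By \eqref{eq:split}, a subsequence of $\nu^k$ converges $\d t\otimes\P$-a.e. The action cost equals $\rho\,\E\int e^{-\rho t}\Lambda_t^\nu\,\d t$. Hence Fatou's lemma, \eqref{eq:partition} and Assumption \ref{ass}(iii) show that the limit has a version $\nu$ which is a control, with $\Lambda^\nu_t\le\liminf_k\Lambda^{\nu^k}_t$ a.e. This control is optimal. Strong convexity gives uniqueness and the first inequality in \eqref{eq:SC}. Adding that inequality for $(x,\nu^y)$ and for $(y,\nu^x)$, we get
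\[
\lambda\|\zeta^{\nu^x}-\zeta^{\nu^y}\|^2\le\operatorname{Lip}(Df)\,\|Y^x-Y^y\|\,\|\zeta^{\nu^x}-\zeta^{\nu^y}\|,
\]
which yields the second one. In particular, $X^x$ can be chosen jointly measurable in $(x,\omega)$.

(ii) Conditionally on $\cF_\tau$, the process $\nu^x_{\tau+\cdot}-\nu^x_\tau$ is an admissible control for the initial point $X^x_\tau$ (see \cite{CTT}). If with positive probability it were not optimal, replacing it by the optimal one on $\{|X^x_\tau|\le R\}$ would lower the cost for large $R$. This proves the first assertion. It follows that
\[
M_t\coloneqq\int_0^te^{-\rho r}f(X^x_r)\,\d r+\int_{[0,t]}e^{-\rho r}\d\Lambda^x_r+e^{-\rho t}V(X^x_t)
\]
is the conditional expectation of the total cost given $\cF_t$. The process \eqref{eq:mart} equals $e^{\rho t}M_t-\rho\int_0^te^{\rho r}M_r\,\d r$, which is a martingale.

(iii) Call $p(x)$ the right side of \eqref{eq:DV}. By \eqref{eq:flow} and \eqref{eq:SC}, $p$ satisfies the two stated bounds, and
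\[
V(y)-V(x)\le\mathcal J(y;\nu^x)-\mathcal J(x;\nu^x)\le\langle p(x),y-x\rangle+C(1+|x|)|y-x|^2 .
\]
Exchanging $x$ and $y$ gives $DV=p$. For $h\in\cE$, averaging the optimal controls for $x$ and $x+h$ gives
\begin{equation}\label{eq:mid}
V(x)+V(x+h)-2V(x+h/2)\ge\tfrac\lambda4\sd(x,x+h)^2 .
\end{equation}

(iv) Follow an admissible $\nu$ up to a time $t$ at which $X^{x,\nu}_t\in L^2$, and continue optimally. This gives
\begin{equation}\label{eq:DPP}
V(x)\le\E\bigg[\int_0^te^{-\rho r}f(X^{x,\nu}_r)\,\d r+\int_{[0,t]}e^{-\rho r}\d\Lambda^\nu_r+e^{-\rho t}V(X^{x,\nu}_t)\bigg].
\end{equation}
Taking $\nu=0$ and $t\downarrow0$, we obtain \eqref{eq:sub}. For \eqref{eq:jump}, apply \eqref{eq:SC} to the control that jumps by $h$ and then continues optimally.
\end{proof}

\begin{definition}
Let $\pi(x)\coloneqq X^x_0$ be the deterministic position after the initial jump. A vector $\gamma\ne0$ is \emph{active} at $x$ if $\ell(\gamma)+\langle DV(x),\gamma\rangle=0$. The \emph{waiting region} and the \emph{no-jump set} are
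\[
\cW\coloneqq\{x\colon\text{no vector is active at }x\},\qquad\cN\coloneqq\{x\colon\pi(x)=x\}.
\]
\end{definition}

The set $\cW$ is open by Assumption \ref{ass}(iii). We record four elementary facts.
\begin{enumerate}[({F}1)]
\item If $\gamma$ is active at $x$ and $s\ge0$, then
\[
V(x-s\gamma)=V(x)+s\ell(\gamma),\qquad X^{x-s\gamma}=X^x,\qquad DV(x-s\gamma)=DV(x).
\]
The first two identities follow from convexity along $\cE$ and \eqref{eq:jump}. The third holds because $V(\cdot+s\gamma)-V$ is minimal at $x-s\gamma$.
\item If $h=\pi(x)-x\ne0$, then $h$ is active along $[x,\pi(x)]$. Indeed $V(x)=V(x+h)+\ell(h)$, so \eqref{eq:jump} forces $V$ to be affine on this segment.
\item Almost surely, $X^x_t\in\cN$ for all $t\ge0$. Indeed, $\pi$ is Borel, and $X^x_\tau\in\cN$ for each bounded stopping time by Proposition \ref{prop:basic}(ii). So the optional section theorem applies.
\item $\E|X^x_t-\pi(x)|\to0$ as $t\downarrow0$. Since $X^x=X^{\pi(x)}$, we may take $x\in\cN$. By variation of constants, $\zeta^{\nu^x}_t=\int_{[0,t]}J_tJ_r^{-1}\d\nu^x_r$. Hence $\E|\zeta^{\nu^x}_t|\le C\,\E|\nu^x|_t\to0$.
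\end{enumerate}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, $\cW\subseteq\cN\subseteq\overline\cW$, and the following hold.
\begin{enumerate}[(i)]
\item For every $x\in\cN$ the limit
\begin{equation}\label{eq:Psi}
\Psi(x)\coloneqq\lim_{\cD\ni y\to x}D^2V(y)\sigma(y)
\end{equation}
exists, and
\begin{equation}\label{eq:strict}
DV(y+\sigma(x)e)-DV(y)=\Psi(x)e+o(|e|)\qquad\text{as }(y,e)\to(x,0).
\end{equation}
The map $\Psi$ is continuous on $\cN$, and $\frac12\Tr(\sigma^*\Psi)=\kappa$ on $\cN$.
\item If $\gamma$ is active at $x\in\cN$, then $\Psi(x)^*\gamma=0$. If also $\gamma\in\range(\sigma(x))$, then $D^2V(y)\gamma\to0$ as $\cD\ni y\to x$.
\item Conversely, if $x\in\overline\cW$ and the limit \eqref{eq:Psi} exists, then $x\in\cN$.
\end{enumerate}
\end{theorem}

In \eqref{eq:Psi} and \eqref{eq:strict}, the point $y$ may approach $x$ from either side of the free boundary. Notice also that $\Psi$ includes the mixed derivatives in one noisy and one noiseless direction.

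\subsection{Three lemmas}
The first lemma compares the optimal state with the Gaussian variable
\[
\xi^y_s\coloneqq y+\sigma(y)W_s .
\]
It says that small pushes have almost no effect on the optimal continuation, even when they are much larger than $\sqrt s$.

\begin{lemma}\label{lem:wait}
Let $R>0$, $|y|<R$, $s\in(0,1]$ and $\theta\coloneqq\inf\{t\ge0\colon|X^y_t|\ge R\}$. Put
\[
\varpi^2\coloneqq s+\P(\theta\le s)+\frac1s\,\E\int_0^{s\wedge\theta}|X^y_t-y|^2\,\d t .
\]
Then, with $C$ depending only on $R$ and the data,
\[
\big|\E V(\xi^y_s)-V(y)-s\kappa(y)\big|+\E\big[\sd(X^y_s,\xi^y_s)^2;\,\theta>s\big]\le Cs\varpi .
\]
In particular, $\E V(\xi^y_s)-V(y)=s\kappa(y)+o(s)$ for every $y\in\cN$.
\end{lemma}

\begin{proof}
We drop the superscript $y$. By \eqref{eq:sub} and Proposition \ref{prop:basic}(iii), for $x\in\cD$,
\[
\tfrac12\Tr\big(\sigma(y)^*D^2V(x)\sigma(y)\big)\ge\kappa(y)-C(1+|x|)^2|x-y| .
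\]
Mollifying $V$ and using It\^o's formula, we find
\begin{equation}\label{eq:w1}
\E V(\xi_s)-V(y)-s\kappa(y)\ge-Cs^{3/2}.
\end{equation}
Let $U\coloneqq X_{s\wedge\theta}-\nu_{s\wedge\theta}=y+\int_0^{s\wedge\theta}\beta(X_t)\,\d t+\int_0^{s\wedge\theta}\sigma(X_t)\,\d W_t$. The integrands are bounded, and
\[
\|U-\xi_s\|_2\le C\sqrt s\,\varpi,\qquad|\E[U-\xi_s]-s\beta(y)|\le Cs\varpi .
\]
We also have
\[
|V(U)-V(\xi_s)-\langle DV(y),U-\xi_s\rangle|\le C(|U-y|+|\xi_s-y|)\,|U-\xi_s| .
\]
Therefore $\E V(U)=\E V(\xi_s)+s\langle\beta(y),DV(y)\rangle+O(s\varpi)$. Optional stopping in \eqref{eq:mart} gives
\[
\E\big[V(X_{s\wedge\theta})+\Lambda_{s\wedge\theta}\big]=V(y)+s(\rho V-f)(y)+O(s\varpi).
\]
Apply \eqref{eq:jump} at the point $U$ with $h=\nu_{s\wedge\theta}$, and use $\ell(\nu_t)\le\Lambda_t$. We obtain
\[
\tfrac\lambda2\E\,\sd(X_{s\wedge\theta},U)^2+\E V(\xi_s)-V(y)-s\kappa(y)\le Cs\varpi .
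\]
Together with \eqref{eq:w1} and $\E\,\sd(U,\xi_s)^2\le Cs\varpi^2\le Cs\varpi$, this proves the estimate. If $y\in\cN$, then $\varpi\to0$ as $s\downarrow0$, by right-continuity.
\end{proof}

The second lemma provides second derivatives along the noise at almost every point of an optimal trajectory. Rademacher's theorem does not give this, since the trajectory may stay in a Lebesgue null set.

\begin{lemma}\label{lem:Z}
Write $X=X^x$. The process $p_t\coloneqq DV(X_t)$ satisfies
\begin{equation}\label{eq:adjoint}
\d p_t=\Big(\rho p_t-Df(X_t)-D\beta(X_t)^*p_t-\sum_iD\sigma_i(X_t)^*Z^{x}_{t,i}\Big)\d t+Z^x_t\,\d W_t
\end{equation}
for a progressive matrix process $Z^x$ with columns $Z^x_{t,i}$. The map $x\mapsto Z^x$ is continuous in measure. For each $x$ there is a sequence $\eps_j\downarrow0$ such that, $\d t\otimes\P$-a.e.,
\begin{equation}\label{eq:Zdiff}
\frac{DV(X_t+\eps_j\sigma(X_t)e)-DV(X_t)}{\eps_j}\to Z^x_te\quad\text{locally uniformly in }e\in\R^m.
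\end{equation}
Moreover, $|Z^x_t|\le C(1+|X_t|)^2$ and $\frac12\Tr(\sigma(X_t)^*Z^x_t)=\kappa(X_t)$ a.e.
\end{lemma}

\begin{proof}
The matrices $D\beta$ and $D\sigma_i$ are invariant under translations in $\cE$, so they agree at $X_t$ and $Y^x_t$. By \eqref{eq:DV} and Proposition \ref{prop:basic}(ii),
\[
\int_0^te^{-\rho r}J_r^*Df(X_r)\,\d r+e^{-\rho t}J_t^*p_t=\E\Big[\int_0^\infty e^{-\rho r}J_r^*Df(X_r)\,\d r\,\Big|\,\cF_t\Big].
\]
The right side is a Brownian martingale, and $J_t$ is invertible. It\^o's formula gives \eqref{eq:adjoint}, the $i$-th integrand of the martingale being $e^{-\rho t}J_t^*(Z^x_{t,i}+D\sigma_i(X_t)^*p_t)$. The terminal value of the martingale is continuous in $x$ in $L^1(\P)$. Hence its integrands, and then $Z^x$, are continuous in measure.

Let $\d S=\d A+\Gamma\,\d W$ be any semimartingale with $A$ of locally bounded variation. Then
\[
\eps^{-1}\big(S_{t+\eps^2}-S_t-\Gamma_t(W_{t+\eps^2}-W_t)\big)\to0\quad\text{in measure}.
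\]
Indeed, $\int_0^T|A_{t+\eps^2}-A_t|\,\d t\le\eps^2|A|_{T+1}$. For the stochastic integral, localize and use It\^o's isometry with the continuity of translations in $L^2$.

Apply this to $X$ and to $p$, and put $N\coloneqq(W_{t+\eps^2}-W_t)/\eps$. Since $DV$ is locally Lipschitz,
\[
\eps^{-1}\big(DV(X_t+\eps\sigma(X_t)N)-DV(X_t)\big)-Z^x_tN\to0\quad\text{in measure}.
\]
The variable $N$ is standard Gaussian and independent of $\cF_t$. So, along a subsequence, \eqref{eq:Zdiff} holds for a.e.\ $(t,\omega,e)$. The functions of $e$ involved are locally equi-Lipschitz, so the convergence is locally uniform. The bound on $Z^x$ follows.

By \eqref{eq:Zdiff} and dominated convergence, at $y=X_t(\omega)$ we have
\[
\eps_j^{-2}\big(\E V(\xi^y_{\eps_j^2})-V(y)\big)\to\tfrac12\Tr\big(\sigma(y)^*Z^x_t(\omega)\big).
\]
By (F3) and Lemma \ref{lem:wait}, this limit equals $\kappa(y)$.
\end{proof}

The third lemma concerns the second differences
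\[
\Delta_\eps V(x;h)\coloneqq\eps^{-2}\big(V(x+\eps h)+V(x-\eps h)-2V(x)\big).
\]
For bounded $h$ they satisfy $|\Delta_\eps V(x;h)|\le C(1+|x|)$. Put
\[
\delta_T(x)\coloneqq\Big(\int_0^T\big(1+\E|X^x_t|^2\big)\,\d t\Big)^{1/2}.
\]
This is continuous in $x$ and tends to $0$ as $T\downarrow0$.

\begin{lemma}\label{lem:second}
For each $h\in\R^n$ there is $C$ such that, for all $x\in\R^n$ and $\eps,T\in(0,1]$,
\[
\Delta_\eps V(x;h)\le\frac1T\,\E\int_0^T\Delta_\eps V(X^x_t;h)\,\d t+C\delta_T(x).
\]
\end{lemma}

\begin{proof}
Use the control $\nu^x$ from $x\pm\eps h$. The states are $X^x_t+h^\pm_t$, where $h_t^\pm\coloneqq Y_t^{x\pm\eps h}-Y_t^x$. By \eqref{eq:flow}, for $t\le1$ and every $q<\infty$,
\begin{equation}\label{eq:hpm}
\|h^\pm_t\mp\eps h\|_q\le C\eps\sqrt t,\qquad\|h^+_t+h^-_t\|_q\le C\eps^2\sqrt t .
\end{equation}
For a.e.\ $t$ we may apply \eqref{eq:DPP} at $x\pm\eps h$, and \eqref{eq:DPP} is an equality at $x$. In the second difference the action costs cancel. The running costs contribute at most $C\eps^2\int_0^t(1+\|X^x_r\|_2)\,\d r$.

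Next, write $X=X^x_t$. The difference between $V(X+h_t^+)+V(X+h_t^-)$ and $V(X+\eps h)+V(X-\eps h)$ is at most
\[
|DV(X)|\,|h^+_t+h^-_t|+C(1+|X|)\sum_\pm(|h^\pm_t|+\eps)\,|h^\pm_t\mp\eps h| .
\]
Its mean is at most $C\eps^2\sqrt t\,(1+\|X^x_t\|_2)$. Removing the factor $e^{-\rho t}$ costs no more than this. It remains to average over $t\in(0,T)$ and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\partial^2V(x)$ be the set of all limits of $D^2V(y_j)$ with $\cD\ni y_j\to x$. It is a nonempty set of symmetric matrices, nonnegative on $\cE$. The multifunction $\partial^2V$ is locally bounded and has closed graph, and its values satisfy \eqref{eq:sub}.

\medskip
\noindent\emph{Proof of (i).} Fix $x_0\in\cN$ and write $\sigma_0\coloneqq\sigma(x_0)$. Let $L$ be a Lipschitz constant of $DV$ on $B_2(x_0)$. We prove two claims.

\medskip
\noindent\textsc{Claim I.} There is $\Psi_0\in\R^{n\times m}$ such that $\frac12\Tr(\sigma_0^*\Psi_0)=\kappa(x_0)$ and
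\begin{equation}\label{eq:upper}
M[\sigma_0e+k]\le\langle\sigma_0e+2k,\Psi_0e\rangle+L|k|^2
\end{equation}
for all $M\in\partial^2V(x_0)$, $e\in\R^m$ and $k\in\R^n$.

\medskip
Let $0\le\chi\le1$ be continuous, supported in $B_1(x_0)$ and equal to $1$ near $x_0$. Define
\[
\Psi_T(x)\coloneqq\frac1T\,\E\int_0^T\chi(X^x_t)Z^x_t\,\d t .
\]
By Lemma \ref{lem:Z}, $\Psi_T$ is continuous in $x$ and bounded uniformly in $T$. The same lemma gives $\frac12\Tr(\sigma_0^*\Psi_T(x_0))\to\kappa(x_0)$ as $T\downarrow0$. Let $\Psi_0$ be a cluster point of $\Psi_T(x_0)$ as $T\downarrow0$.

Fix $e$ and $k$, put $h\coloneqq\sigma_0e+k$, and let $x\in\cD$. Consider a point $y=X^x_t(\omega)\in B_1(x_0)$ at which \eqref{eq:Zdiff} holds, and write $h=\sigma(y)e+k'$. For small $\eps$,
\[
V(y\pm\eps h)\le V(y\pm\eps\sigma(y)e)\pm\eps\langle DV(y\pm\eps\sigma(y)e),k'\rangle+\tfrac L2\eps^2|k'|^2 .
\]
Add the two inequalities and use \eqref{eq:Zdiff}. Since $|k'-k|\le C|y-x_0|$, we get
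\[
\limsup_j\Delta_{\eps_j}V(y;h)\le\langle\sigma_0e+2k,Z^x_te\rangle+L|k|^2+C|y-x_0|,
\]
where $C$ depends on $e$ and $k$. For every $y\in\R^n$ we also have $(1-\chi(y))|\Delta_\eps V(y;h)|\le C|y-x_0|$. Lemma \ref{lem:second} and Fatou's lemma now give
\[
D^2V(x)[h]\le\langle\sigma_0e+2k,\Psi_T(x)e\rangle+L|k|^2+C\delta_T(x)+\frac CT\,\E\int_0^T|X^x_t-x_0|\,\d t .
\]
The right side is continuous in $x$. Let $x\to x_0$ with $D^2V(x)\to M$, and then let $T\downarrow0$ along the sequence defining $\Psi_0$. By (F4), we obtain \eqref{eq:upper}.

\medskip
\noindent\textsc{Claim II.} $M\sigma_0=\Psi_0$ for every $M\in\partial^2V(x_0)$.

\medskip
By \eqref{eq:upper} with $k=0$, the quadratic form $e\mapsto\langle\sigma_0e,\Psi_0e\rangle-M[\sigma_0e]$ is nonnegative. Its trace is $2\kappa(x_0)-\Tr(\sigma_0^*M\sigma_0)$, which is nonpositive by \eqref{eq:sub}. So the form vanishes, and \eqref{eq:upper} becomes
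\[
2\langle k,(M\sigma_0-\Psi_0)e\rangle\le L|k|^2-M[k].
\]
The left side is linear in $e$ and the right side does not depend on $e$. Hence $M\sigma_0=\Psi_0$.

\medskip
Thus \eqref{eq:Psi} exists at $x_0$ and equals $\Psi_0$. Integrating along almost every line in the direction $\sigma_0e$, and using the continuity of $DV$, we get \eqref{eq:strict}. The closed graph of $\partial^2V$ gives the continuity of $\Psi$.

\medskip
\noindent\emph{Proof of (ii).} The function $\ell(\gamma)+\langle DV,\gamma\rangle$ is nonnegative by \eqref{eq:jump} and vanishes at $x$. So \eqref{eq:strict} gives $\Psi(x)^*\gamma=0$. If $\gamma=\sigma(x)e$, then (F1) and \eqref{eq:strict} give $\Psi(x)e=0$.

\medskip
\noindent\emph{Proof of the inclusions.} By (F2), $\cW\subseteq\cN$. Let $x\in\cN$ and $p\coloneqq DV(x)$, and put
\[
\psi(h)\coloneqq V(x+h)-V(x)-\langle p,h\rangle\ge0,\qquad h\in\cE .
\]
Suppose $\psi(h)=0$ with $h\ne0$. Then $X^{x+h}=X^x$ by \eqref{eq:mid}, so the initial jump from $x+h$ is $-h$. Hence $\langle p,h\rangle=\ell(-h)>0$.

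Fix $r>0$. By compactness, $\psi+\eps\langle p,\cdot\rangle>0$ on the sphere of radius $r$ in $\cE$ when $\eps>0$ is small. This function therefore has a minimum point $h\in\cE$ with $|h|<r$. There, $\langle DV(x+h),\gamma\rangle=(1-\eps)\langle p,\gamma\rangle>-\ell(\gamma)$ for all $\gamma\in\cE\setminus\{0\}$. So $x+h\in\cW$, and $x\in\overline\cW$.

\medskip
\noindent\emph{Proof of (iii).} The function $\frac12\Tr(\sigma^*D^2V\sigma)-\kappa$ has polynomial growth and vanishes on $\cD\cap\cW$. Its limit at $x$ is therefore $0$. By mollification and It\^o's formula, waiting until time $s$ and then acting optimally costs $V(x)+o(s)$. By \eqref{eq:SC}, $\E\int_0^s|X^x_t-Y^x_t|^2\,\d t=o(s)$. Fatou's lemma gives $\pi(x)=x$.\qed

\section{Applications to the optimal policy}\label{sec:policy}

\subsection{Absence of jumps}

\begin{theorem}\label{thm:nojump}
Under Assumption \ref{ass}, for every $x\in\R^n$ the optimal control $\nu^x$ has, almost surely, no jump in $(0,\infty)$.
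\end{theorem}

\begin{proof}
Suppose the contrary. By a countable covering argument, there are points $x_0\ne x_1$ such that, for every $\eta>0$, the stopping time
\[
\tau\coloneqq\inf\{t>0\colon X^x_{t-}\in B_\eta(x_0),\ X^x_t\in B_\eta(x_1)\}
\]
is finite with positive probability. Put $a\coloneqq|x_0-x_1|$ and fix $\eta<\min\{a/6,1/8\}$. In this proof, the constants $C$ depend only on $x_0$, $x_1$ and the data, and not on $\eta$.

\medskip
\noindent\textsc{Claim I.} There are $y_k\in B_\eta(x_0)$ and $t_k\downarrow0$ with the following property. If $\tau_k$ is the exit time of $X^{y_k}$ from $B_\eta(x_0)$, then the events
\[
A_k\coloneqq\big\{0<\tau_k\le t_k^2,\ \ X^{y_k}_t\in B_\eta(x_1)\text{ for all }t\in[\tau_k,t_k]\big\}
\]
satisfy $\P(A_k)\to1$.

\medskip
Let $\Gamma\coloneqq\{\tau<\infty\}$. Since the paths are c\`adl\`ag, $\tau>0$ and the infimum is attained on $\Gamma$. Stopping times of the Brownian filtration are predictable \cite{RY}, so there are bounded stopping times $\varsigma_k<\tau$ increasing to $\tau$. Take any $t_k\downarrow0$, and pass to a subsequence of $(\varsigma_k)$ for which $\P(\Gamma\cap\{\tau-\varsigma_k>t_k^2\})\to0$.

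Let $\tilde A_k$ be the event that the path $X^x_{\varsigma_k+\cdot}$ has the property defining $A_k$. The existence of left limits and right-continuity give $\P(\Gamma\setminus\tilde A_k)\to0$. Also, $\P(\Gamma\mid\cF_{\varsigma_k})\to\mathbf 1_\Gamma$. Hence $\P(\tilde A_k\mid\cF_{\varsigma_k})\to1$ in probability on $\Gamma$. By the strong Markov property, suitable values $y_k$ of $X^x_{\varsigma_k}$ satisfy the claim.

\medskip
We now choose a time scale. Let
\[
s_k\coloneqq\inf\{s\ge0\colon\P(\tau_k\le s)\ge\eta\},\qquad T_k\coloneqq Ks_k,
\]
where $K\ge1$ will be fixed in Claim II. For large $k$ we have $0<s_k\le t_k^2$ and $s_k+T_k\le t_k\le1$. From now on we drop the index $k$, write $X=X^{y}$ and $\xi=\xi^y$, and let $o(\cdot)$ refer to $k\to\infty$.

For $t<s$ we have $\P(\tau\le t)\le\eta$. So Lemma \ref{lem:wait} applies at each time $r\le s$, with $R=|x_0|+|x_1|+1$ and $\varpi^2\le C\eta$ for large $k$. It gives
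\begin{equation}\label{eq:close}
\E\big[\sd(X_r,\xi_r)^2;\,A\big]\le C\sqrt\eta\,s,\qquad 0<r\le s .
\end{equation}

Fix a Lipschitz function $0\le\phi\le1$, equal to $1$ on $B_{a/3}(x_0)$ and to $0$ on $B_{a/3}(x_1)$. Let $\psi\coloneqq1\wedge\dist(\cdot,B_{a/6}(x_0)\cup B_{a/6}(x_1))$. Then
\[
|\phi(z)-\phi(z')|\le C\big(\psi(z)+|z-z'|\big)|z-z'| ,
\]
because the left side vanishes when the bracket is less than $1\wedge(a/6)$. Define
\[
\Theta(z)\coloneqq\E\int_0^T\phi(X^z_t)\,\d t,\qquad
\Xi(z)\coloneqq\Big(\E\int_0^T\psi(X^z_t)^2\,\d t\Big)^{1/2}.
\]
Thus $\Theta$ measures the time left before the jump, and $\Xi^2$ the time spent away from both of its ends. Both are at most $T$, and
\begin{equation}\label{eq:ThetaXi}
|\Xi(z)-\Xi(z')|\le C\sd(z,z'),\qquad
|\Theta(z)-\Theta(z')|\le C\big(\Xi(z)+\sd(z,z')\big)\sd(z,z').
\end{equation}
On $A$ we have $\psi(X_t)=0$ for all $t\le s+T$. By the Markov property,
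\begin{equation}\label{eq:Xismall}
\Xi(y)^2+\sup_{r\le s}\E\,\Xi(X_r)^2\le2T\,\P(A^c)=o(s).
\end{equation}

\medskip
\noindent\textsc{Claim II.} For a suitable $K$ independent of $k$, we have $\Theta(y)-\E\,\Theta(X_s)\ge s/4$ for large $k$.

\medskip
The event $F\coloneqq A\cap\{\tau\le s\}$ has probability at least $\eta-o(1)$. By the Markov property, $\E[\Theta(X_s);\tau\le s]\le T\,\P(A^c)=o(s)$. By \eqref{eq:close} and \eqref{eq:SC}, $\E[\sd(y,X_s)^2;A]\le Cs$. Integrate the inequality
\[
\Theta(y)\le\Theta(X_s)+C\,\Xi(y)^2+C\sd(y,X_s)^2
\]
over $F$. We get $(\eta-o(1))\Theta(y)\le C_1s+o(s)$, with $C_1\ge1$ independent of $K$. Since $\Theta(y)\ge T\,\P(\tau>T)$, the choice $K\coloneqq4C_1/\eta$ gives $\P(\tau>T)\le1/2$ for large $k$. Consequently,
\[
\Theta(y)-\E\,\Theta(X_s)=\E\int_0^s\phi(X_t)\,\d t-\E\int_T^{T+s}\phi(X_t)\,\d t\ge s(1-\eta)-s\big(\tfrac12+o(1)\big)\ge\frac s4 .
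\]

\medskip
\noindent\textsc{Claim III.} $\E|\Theta(X_s)-\Theta(y)|\le C\eta^{1/4}s+o(s)$.

\medskip
By \eqref{eq:close}--\eqref{eq:Xismall}, and using the bound $T$ on $A^c$,
\[
\E|\Theta(X_s)-\Theta(\xi_s)|+\sup_{r\le s}\E\,\Xi(\xi_r)^2\le C\sqrt\eta\,s+o(s).
\]
By \eqref{eq:ThetaXi} and \eqref{eq:SC}, the local Lipschitz constant of $\Theta$ is at most $C\,\Xi$. Integrate along the segment from $y$ to $\xi_s$. The point $y+u\sigma(y)W_s$ has the same law as $\xi_{u^2s}$, so
\[
\E|\Theta(\xi_s)-\Theta(y)|\le C\int_0^1\E\big[|W_s|\,\Xi(y+u\sigma(y)W_s)\big]\,\d u\le C\sqrt s\,\big(\sqrt\eta\,s+o(s)\big)^{1/2}.
\]
This proves the claim.

\medskip
Claims II and III give $1/4\le C\eta^{1/4}$, which is false for small $\eta$.
\end{proof}

\subsection{The Skorokhod problem}
Both $\cN$ and $\pi$ can be read off from $V$. By Theorem \ref{thm:main}, $\cN$ is the part of $\overline\cW$ where \eqref{eq:Psi} exists. By \eqref{eq:jump}, $\pi(x)$ is the only $y\in\cN$ with $V(x)=V(y)+\ell(y-x)$. The next result is therefore a feedback description of the optimal control.

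\begin{theorem}\label{thm:skorokhod}
Under Assumption \ref{ass}, for every $x\in\R^n$ there is exactly one control $\nu$ such that, with $X=X^{x,\nu}$, almost surely:
\begin{enumerate}[(a)]
\item $X_0=\pi(x)$, and $t\mapsto\nu_t$ is continuous on $[0,\infty)$;
\item $X_t\in\cN\subseteq\overline\cW$ for all $t\ge0$;
\item for $\d|\nu|$-a.e.\ $t>0$, $X_t\in\partial\cW$ and the direction $\frac{\d\nu}{\d|\nu|}(t)$ is active at $X_t$.
\end{enumerate}
This control is the optimal one. Uniqueness holds among all controls, admissible or not.
\end{theorem}

\begin{proof}
Let $\nu$ satisfy (a) and (b), and let $V_\eps$ be a mollification of $V$. By Theorem \ref{thm:main}(i), $\frac12\Tr(\sigma^*D^2V_\eps\sigma)\to\kappa$ at \emph{every} point of $\cN$, with a locally uniform bound. So we may pass to the limit in It\^o's formula, and obtain
\begin{equation}\label{eq:Ito}
\d V(X_t)=(\rho V-f)(X_t)\,\d t+\langle DV(X_t),\d\nu_t\rangle+\langle DV(X_t),\sigma(X_t)\,\d W_t\rangle,\qquad t>0 .
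\end{equation}

The control $\nu^x$ satisfies (a) and (b) by Theorem \ref{thm:nojump} and (F3). Compare \eqref{eq:Ito} with \eqref{eq:mart}. The process $\int_{(0,t]}\big(\langle DV(X_r),\d\nu^x_r\rangle+\d\Lambda^x_r\big)$ is a continuous local martingale of bounded variation, so it vanishes. This is (c).

Conversely, let $\nu$ satisfy (a)--(c), so that $\d\Lambda^\nu=-\langle DV(X),\d\nu\rangle$ on $(0,\infty)$. Let $\theta_R$ be the first time at which $t+|X_t|+\Lambda^\nu_t\ge R$. Follow $\nu$ up to $\theta_R$ and continue optimally. This control is admissible, and by \eqref{eq:Ito} it costs at most $V(x)$. By uniqueness of the optimal control, $\nu=\nu^x$ on $[0,\theta_R]$. Finally, $\theta_R\to\infty$ as $R\to\infty$.
\end{proof}

\section{Applications to classical solvability of the HJB equation}\label{sec:global}

\subsection{Smooth fit on the whole free boundary}

\begin{theorem}\label{thm:global}
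In addition to Assumption \ref{ass}, let $\sigma$ be bounded, and let $\ell=+\infty$ outside a subspace $G\subseteq\cE$. Assume that one of the following holds:
\begin{enumerate}[(a)]
\item $\dim G=1$;
\item $\ell=c_0|\cdot|$ on $G$, and $G\subseteq\range(\sigma(x))$ for all $x$.
\end{enumerate}
Then $\cN=\overline\cW$. The limit \eqref{eq:Psi} exists and \eqref{eq:strict} holds at every $x\in\R^n$, and $\Psi$ is continuous on $\R^n$. With $D^2V\sigma$ read as $\Psi$, the function $V$ satisfies \eqref{eq:HJB} at every point.
\end{theorem}

\begin{proof}
Since $\sigma$ is bounded, all $\mathsf S_i$ vanish. Let $P$ be the orthogonal projection onto $G$, and put $q\coloneqq PDV$.

Fix $x_*\notin\cN$, and write $x_0\coloneqq\pi(x_*)$ and $x_*=x_0+s_*\gamma$, with $|\gamma|=1$ and $s_*>0$. Dividing $f$ and $\ell$ by a constant, we may assume $\ell(-\gamma)=1$. Let $x_s\coloneqq x_0+s\gamma$. By (F1) and (F2), for all $s\ge0$,
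\[
V(x_s)=V(x_0)+s,\qquad DV(x_s)=DV(x_0),\qquad q(x_s)=\gamma,\qquad\pi(x_s)=x_0 .
\]
Near this ray, the function $w\coloneqq1-|q|$ is nonnegative and $\cW=\{w>0\}$. Write $\sigma_0\coloneqq\sigma(x_0)=\sigma(x_s)$, $\mathcal R\coloneqq\range(\sigma_0)$ and $\Psi_0\coloneqq\Psi(x_0)$, and fix $M_0\in\partial^2V(x_0)$.

By \eqref{eq:Zdiff} and \eqref{eq:strict}, $Z^x_t=\Psi(X^x_t)$ a.e. Apply It\^o's formula to \eqref{eq:adjoint}, noting that $PD\sigma_i^*=0$. While $X^x$ is near the ray, $w(X^x_t)$ is an It\^o process with drift $H(X^x_t)$, where
\[
H\coloneqq\langle\hat q,Df\rangle+\langle\mathsf B\hat q,DV\rangle-\rho|q|-\frac{|(P-\hat q\hat q^*)\Psi|^2}{2|q|},\qquad\hat q\coloneqq\frac q{|q|}.
\]
The function $H$ is continuous on $\cN$ near the ray. Since $w\ge0$, $w(x_0)=0$ and $x_0\in\cN$, we must have $H_0\coloneqq H(x_0)\ge0$. By Theorem \ref{thm:main}(ii),
\[
H_0=c_1-\tfrac12|P\Psi_0|^2,\qquad c_1\coloneqq\langle\gamma,Df(x_0)\rangle+\langle\mathsf B\gamma,DV(x_0)\rangle-\rho .
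\]

\medskip
\noindent\textsc{Claim I.} For every small $s>0$, we have $H\ge\lambda s/4$ at all points of $\cW$ close enough to $x_s$.

\medskip
In case (a) the last term of $H$ vanishes. The remaining terms are continuous, and their sum at $x_s$ is at least $H_0+\lambda s$ by strong convexity.

In case (b) we first show that
\begin{equation}\label{eq:ricc}
M[h]\le M_0[h+sv]+s|v|^2,\qquad M\in\partial^2V(x_s),\ h\in\mathcal R,\ v\in G .
\end{equation}
Repeat the proof of Lemma \ref{lem:second}, using from $x\pm\eps h$ the controls $\nu^x\pm\eps l_tv$, where $l_t\coloneqq|\nu^x|_t\wedge s$. We have $|u+b|+|u-b|\le2+|b|^2$ when $|u|=1$. So the second difference of the action costs is at most $\eps^2s|v|^2$. The processes $h^\pm_t$ change by $\pm\eps\int_{[0,t]}e^{(t-r)\mathsf B}v\,\d l_r$, so \eqref{eq:hpm} holds with $h+l_tv$ in place of $h$. Hence
\[
\Delta_\eps V(x;h)\le\frac1T\,\E\int_0^T\Delta_\eps V(X^x_t;h+l_tv)\,\d t+s|v|^2+C\delta_T(x).
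\]
By \eqref{eq:strict} at $x_0$, for each $\eta>0$ and all $h'$ in a bounded subset of $\mathcal R$,
\[
\limsup_{\eps\downarrow0}\Delta_\eps V(y;h')\le M_0[h']+\eta+C_\eta|y-x_0|,\qquad y\in\R^n .
\]
This applies to $h'=h+l_tv$, because $G\subseteq\mathcal R$. Moreover, $|\nu^x_t|\wedge s\le l_t\le s$, where $\nu^x\to\nu^{x_s}$ in measure as $x\to x_s$, and $\nu^{x_s}_t\to-s\gamma$ as $t\downarrow0$. Let in turn $\eps\downarrow0$, $\cD\ni x\to x_s$, $T\downarrow0$ and $\eta\downarrow0$. Using (F4), we obtain \eqref{eq:ricc}.

In the rest of this claim, constants do not depend on $s\le1$. Taking $v=-PM_0h$ in \eqref{eq:ricc}, we see that
\[
N\coloneqq M_0-sM_0PM_0+Cs^2I-M
\]
is nonnegative on $\mathcal R$. Since $\kappa(x_0)-\kappa(x_s)=c_1s+O(s^2)$, inequality \eqref{eq:sub} gives
\[
\Tr(\sigma_0^*N\sigma_0)\le2\kappa(x_0)-s|P\Psi_0|^2-2\kappa(x_s)+O(s^2)=2sH_0+O(s^2).
\]
So the restriction of the form $N$ to $\mathcal R$ is $O(sH_0+s^2)$. As $G\subseteq\mathcal R$,
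\[
PM\sigma_0=(I-sPM_0P)P\Psi_0+O(sH_0+s^2).
\]
Since $PM_0P\ge0$, it follows that $|PM\sigma_0|^2\le|P\Psi_0|^2+C(sH_0+s^2)$. Every cluster point of $\Psi(y)$ as $\cW\ni y\to x_s$ has the form $M\sigma_0$ with $M\in\partial^2V(x_s)$. Hence, for small $s$, every cluster point of $H(y)$ is at least
\[
H_0+\lambda s-C(sH_0+s^2)\ge\lambda s/2 .
\]

\medskip
\noindent\textsc{Claim II.} For $s$ as in Claim I, the point $z\coloneqq x_s$ is not in $\overline\cW$.

\medskip
Now $s$ is fixed, and constants may depend on it. Choose $c,r_0\in(0,1)$ so small that $H\ge c$ on $\cW\cap B_{r_0}(z)$ and $V\ge V(x_0)+3s/4$ on $B_{2r_0}(z)$. For $x\in\cW$ and $|x-z|<r\le r_0$, let $\tau_r$ be the exit time of $X^x$ from $\cW\cap B_r(z)$. By Theorem \ref{thm:skorokhod}, the control does not act before $\tau_r$. Put
\[
\mathsf t(r)\coloneqq\E\tau_r,\qquad\mathsf p(r)\coloneqq\P(|X^x_{\tau_r}-z|=r),\qquad\bar w(r)\coloneqq\sup_{B_r(z)}w .
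\]
The drift of $w(X^x)$ is at least $c$ before $\tau_r$. Hence
\begin{equation}\label{eq:dynkin}
w(x)+c\,\mathsf t(r)\le\bar w(r)\,\mathsf p(r).
\end{equation}
Let $\varphi\ge0$ be smooth, with $\varphi=0$ on $B_{1/2}(0)$ and $\varphi=1$ on $\partial B_1(0)$. It\^o's formula for $r^2\varphi((\cdot-z)/r)$ between $\tau_{r/2}$ and $\tau_r$ gives
\begin{equation}\label{eq:hole}
r^2\mathsf p(r)\le C\big(\mathsf t(r)-\mathsf t(r/2)\big),\qquad2|x-z|<r\le r_0 .
\end{equation}

We next prove that
\begin{equation}\label{eq:time}
\mathsf t(r_0)\le C|x-z|^2 .
\end{equation}
Write $\tau=\tau_{r_0}$. Let $g$ be smooth and nondecreasing, with $g=0$ below $V(x_0)+s/4$ and $g=1$ above $V(x_0)+s/2$. Suppose that $t<\tau$ and $V(X^z_t)\le V(x_0)+s/2$. Then $|X^z_t-X^x_t|\ge r_0$, and so
\[
1+|X^z_t|^2\le C|X^z_t-X^x_t|^2 .
\]
In \eqref{eq:Ito} for $X^z$, the control term is nonpositive, and $|\rho V-f|+|\sigma^*DV|^2\le C(1+|\cdot|^2)$. Also $g(V(X^z_0))=0$. Therefore
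\[
\E\,g(V(X^z_{t\wedge\tau}))\le C\sd(x,z)^2,\qquad t\le1 .
\]
Furthermore,
\[
\P(\tau>t)\le\E\,g(V(X^z_{t\wedge\tau}))+C\,\E|X^z_t-X^x_t|^2 .
\]
Integrating over $t\in(0,1)$, we get $\E[\tau\wedge1]\le C|x-z|^2$. By \eqref{eq:dynkin}, $\E\tau$ is bounded uniformly in the starting point. So the Markov property gives $\E\tau\le\E[\tau\wedge1]+C\,\P(\tau>1)\le C\,\E[\tau\wedge1]$, and \eqref{eq:time} follows.

By \eqref{eq:dynkin}--\eqref{eq:time}, $\bar w(r)\le Cr^2$. Inserting this in \eqref{eq:dynkin} and using \eqref{eq:hole}, we find
\[
w(x)+c\,\mathsf t(r)\le C\big(\mathsf t(r)-\mathsf t(r/2)\big),\qquad2|x-z|<r\le r_0 .
\]
As in Widman's hole-filling argument \cite{Widman}, this gives $\mathsf t(r/2)\le2^{-\alpha}\mathsf t(r)$ for some $\alpha>0$. It also gives $w(x)\le C\mathsf t(r)$. Iterating from $r_0$ down to a radius comparable to $|x-z|$, and using \eqref{eq:time}, we obtain $\bar w(r)\le Cr^{2+\alpha}$. Now \eqref{eq:dynkin} and \eqref{eq:hole} yield
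\[
w(x)+c\,\mathsf t(r)\le Cr^\alpha\mathsf t(r),\qquad x\in\cW\cap B_{r/2}(z).
\]
For small $r$ this contradicts $w(x)>0$. So $\cW\cap B_{r/2}(z)$ is empty.

\medskip
\noindent\textsc{Claim III.} $\cN=\overline\cW$.

\medskip
Take $s<s_*$ as in Claim II, so that $w=0$ on a ball $U$ around $x_s$. For $y\in U$, the vector $-q(y)$ is active at $y$. By (F1), it is also active at $y+(s_*-s)q(y)$. The map $y\mapsto y+(s_*-s)q(y)$ is continuous. It is injective because $DV$ is monotone along $G$. By invariance of domain, the image of $U$ is a neighbourhood of $x_*$, and it does not meet $\cW$. Thus $x_*\notin\overline\cW$. Since $x_*\notin\cN$ was arbitrary, Theorem \ref{thm:main} gives the claim.

\medskip
\noindent\textsc{Claim IV.} The limit \eqref{eq:Psi} exists at $x_*$.

\medskip
The set $\cN$ is now closed, and it does not contain $x_s$ for $s>0$. So, given $s<s_*$, the initial jump from any $x$ close enough to $x_*$ has direction $-q(x)$ and length greater than $s$. For such $x$,
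\[
DV(x)=DV(x-sq(x)).
\]
Let $h\in\mathcal R$ be small, and put $k\coloneqq DV(x+h)-DV(x)$. When $x$ moves by $h$, the point $x-sq(x)$ moves by $h-sPk$. This vector lies in $\mathcal R$: in case (a) because $Pk=0$, and in case (b) because $G\subseteq\mathcal R$. Given $\eps>0$, take $s$ close to $s_*$ and then $(x,h)$ close to $(x_*,0)$. By \eqref{eq:strict} at $x_0$,
\[
|k-M_0(h-s_*Pk)|\le\eps|h| .
\]
The matrix $I+s_*M_0P$ is invertible, since $PM_0P\ge0$. Hence $M\sigma_0=(I+s_*M_0P)^{-1}\Psi_0$ for every $M\in\partial^2V(x_*)$, which proves the claim.

\medskip
The limit \eqref{eq:Psi} thus exists everywhere. Continuity of $\Psi$ and \eqref{eq:strict} follow as in Theorem \ref{thm:main}. Both entries of the minimum in \eqref{eq:HJB} are nonnegative, by \eqref{eq:sub} and \eqref{eq:jump}. The first vanishes on $\overline\cW$, and the second vanishes outside $\cW$.
\end{proof}

\subsection{Examples}
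In the following remarks, $f$ and $\rho$ are assumed to satisfy Assumption \ref{ass}.

\begin{remark}
The problem in \cite[Rem.\ 4.8]{FFR} corresponds, after a change of sign, to $\ell=c_0|\cdot|$ on $\cE=\R^n$. For affine $\beta,\sigma$ and constant discount rate, Theorems \ref{thm:main}, \ref{thm:nojump} and \ref{thm:skorokhod} apply whatever the rank of $\sigma$. If $\sigma$ is constant and of rank $n$, Theorem \ref{thm:global} gives $V\in C^2(\R^n)$.
\end{remark}

\begin{remark}
In irreversible investment with $d$ capital goods, the state is $(K,F)$. The capacities satisfy $\d K_t=\mathsf BK_t\,\d t+\d\nu_t$, and $\ell$ is linear with positive coefficients on $[0,\infty)^d$ and infinite elsewhere. The factor $F$ may be any autonomous diffusion whose coefficients are $C^2$ with bounded derivatives. Here $\cE=\R^d\times\{0\}$, and no separability of $f$ in the capacities is needed. The optimal capacities are continuous after time zero, and second-order smooth fit holds along the noise of $F$ at every state that is visited.
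\end{remark}

\begin{remark}
Let $(Q,U)\in\R^d\times\R^d$ be position and velocity, with
\[
\d Q_t=U_t\,\d t,\qquad\d U_t=\d W_t+\d\nu_t,
\]
and let the fuel cost be Euclidean. Then $\cE=\R^{2d}$ and $G=\range(\sigma)=\{0\}\times\R^d$. By Theorem \ref{thm:global}, in every dimension $d$, the velocity--velocity and position--velocity second derivatives of $V$ are continuous on $\R^{2d}$.
\end{remark}

\begin{remark}
The restriction to the directions of the noise cannot be removed from Theorem \ref{thm:main}, nor from case (a) of Theorem \ref{thm:global}. Let $\d X^1=\d W$, $\d X^2=\d\nu$, $f(x)=|x|^2/2$ and $\ell(0,h)=|h|$. Then
\[
V(x)=\frac{x_1^2}{2\rho}+\frac1{2\rho^2}+\min_{y\in\R}\Big(\frac{y^2}{2\rho}+|y-x_2|\Big).
\]
The derivative $\partial_{22}V$ jumps from $1/\rho$ to $0$ across $\{|x_2|=\rho\}\subset\cN$.
\end{remark}

\end{document}
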